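# HOW WIDE CAN A BOOTSTRAPPED INFORMATION BOTTLENECK ELLIPSE BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bootstrapped Information Bottleneck (BIB) surrounds each point of the information plane with a confidence ellipse. In its experiments, the ellipses of the nonlinear IB (NIB) stay small as the latent dimension $d$ grows. We ask whether they must, and determine the worst-case variance of the NIB compression estimate from $N$ samples. For Gaussian encoders with a shared covariance, we find it *up to universal constants for every $N$ and $d$*. It rises from order $\log^2N/N$ in fixed dimension to $(1/8+o(1))N^{-1/2}$ in high dimension. If the covariance depends on the input, it has order $N^{-1/d}$ for each fixed $d\ge2$, and order $(\log N)^{-1/2}$ once $d\ge\log N$. Thus *the variance itself suffers a curse of dimensionality*. For unrestricted encoders it does not tend to zero. The bootstrap variance has the same worst-case orders.

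## 1 INTRODUCTION

The information bottleneck (IB) seeks a representation $T$ of an input $X$ that predicts a label while keeping $I(X;T)$ small (Tishby et al., 2000). BIB (Anonymous, 2027) accounts for estimation noise by resampling a validation set and drawing an ellipse around each model's estimated position. Its theory treats a fixed encoder as $N\to\infty$, and so does not say how large an ellipse can be at a given sample size.

One BIB experiment makes this question concrete. On MNIST, as $\dim(T)$ goes from 8 to 512, the ellipse area of the variational IB grows from 0.15 to 9.57. That of NIB (Kolchinsky et al., 2019) falls from 0.13 to 0.003 (Anonymous, 2027, Table 6). The NIB estimate is an average of terms in $[0,\log N]$, so one might expect variance $O(\log^2N/N)$ for every encoder.

Earlier results support that expectation. Plug-in entropy obeys such a bound on every countable alphabet (Antos and Kontoyiannis, 2001), and Shamir et al. (2010) give deviation bounds for discrete bottlenecks. Closest to our question, Gorle and Weissman (2026, Theorem C.3) bound the variance of the KSG nearest-neighbor estimator by $C(1+\log N)^2/N$ for all densities, with $C$ depending on the dimension and the number of neighbors. The known high-variance results concern critic-based estimators with unbounded terms (Poole et al., 2019; Song and Ermon, 2020). For the pairwise formula used by NIB, Kolchinsky and Tracey (2017) analyze approximation error. We know of no analysis of its worst-case variance.

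We show that the expectation fails because of *hubs*, which are points that carry much of the kernel weight of many others. The name comes from nearest-neighbor methods (Radovanović et al., 2010). In fixed dimension, hubs of translation-invariant kernels are controlled by covering lemmas (Devroye and Krzyżak, 1989), and for ball averages the best constant is a kissing-type number (Aldaz, 2019). Here we need the joint dependence on $N$ and $d$, and we must also handle asymmetric kernels.

### 1.1 Summary of contributions

- For shared covariance, we determine the worst-case variance at every $(N,d)$, with the exact leading constant in high dimension.
- For input-dependent covariance and for arbitrary encoders, we prove the slower sharp rates in Table 1.
- For calibration, we give a finite-sample confidence limit for the expected NIB estimate, with no assumption on the data or the network weights.

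Table 1: Order of the worst-case variance of the NIB estimate. The horizontal scale of the ellipse is the square root.

| Encoder | Fixed $d\ge2$ | Unrestricted $d$ |
|---|---|---|
| Gaussian, shared covariance | $\log^2N/N$ | $N^{-1/2}$ |
| Gaussian, input-dependent covariance | $N^{-1/d}$ | $(\log N)^{-1/2}$ |
| Arbitrary | $1$ | $1$ |

## 2 Nonlinear information bottleneck method

### 2.1 Estimating $I(X;T)$

Fix an encoder, and call $p_i=p(\cdot\mid x_i)$ the *code* of the input $x_i$. Define
$$k(p,p')=e^{-D_{\rm KL}(p\|p')},\qquad k_{ij}=k(p_i,p_j),\qquad D_i=\sum_{j=1}^Nk_{ij}\in[1,N].$$
The NIB compression estimate is
$$\widehat J=-\frac1N\sum_i\log\frac{D_i}N=\log N-\frac FN,\qquad F=\sum_i\log D_i .$$

We consider three classes of codes.

- $\mathcal S_d$ consists of the laws $\mathcal N(m,I_d)$. Any shared covariance reduces to this class by a linear map. This is the original NIB encoder.
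- $\mathcal G_d$ consists of all nondegenerate Gaussian laws on $\mathbb R^d$.
- $\mathcal A$ consists of all laws on a Euclidean space.

### 2.2 The width of an ellipse

As the number of resamples grows, the horizontal half-width of a BIB ellipse is its Mahalanobis radius times the bootstrap standard deviation of $\widehat J$. For a class $\mathcal C$, we therefore define
$$V(N,\mathcal C)=\sup_P\operatorname{Var}_P\widehat J,\qquad V^*(N,\mathcal C)=\sup_{p_1,\dots,p_N\in\mathcal C}\operatorname{Var}^*\widehat J .$$
In $V$, the codes are i.i.d. from an arbitrary law $P$ on $\mathcal C$. In $V^*$, they are $N$ draws with replacement from the given dataset. An empirical measure is one choice of $P$, so $V^*\le V$.

Throughout, $N\ge2$ and $L=2+\log N$. The letters $c,C$ denote positive universal constants, and $C_d$ depends only on $d$.

## 3 Worst-case uncertainty of NIB

### 3.1 Theory

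#### 3.1.1 Loads and hubs

The *load* of point $j$ is
$$a_j=\sum_i\frac{k_{ij}}{D_i},\qquad\text{so that}\qquad \sum_ja_j=N .$$
Let $F^{(j)}$ be $F$ computed without point $j$, and put $G_j=F-F^{(j)}$. The first lemma says that small loads force small variance. The second gives a converse.

**Lemma 3.1 (Loads control variance).** *For any codes, $0\le G_j\le\log N+2a_j$. For i.i.d. codes,*
$$\operatorname{Var}\widehat J\le\frac1{N^2}\,\mathbb E\sum_jG_j^2\le\frac{L^2+4\,\mathbb E\max_ja_j}{N}.$$

**Lemma 3.2 (Hubs create variance).** *Let $\mathcal C$ be one of the three classes. Suppose that $p_0\in\mathcal C$, a law $Q$ on $\mathcal C$, and numbers $q,\kappa>0$ satisfy*
$$q\le k(p,p_0)\le2q\ \text{ for $Q$-almost every }p,\qquad\iint k\,dQ\,dQ\le\kappa .$$
*Put $B=Nq/(1+N\kappa)$. Then $V^*(N,\mathcal C)\ge c(\log^2N+B)/N$.*

*Proof outline.* Lemma 3.1 follows from the Efron–Stein inequality. For Lemma 3.2, we place about $N/B$ copies of the hub $p_0$ among codes drawn from $Q$. Each extra hub in a resample raises $F$ by an amount of order at least $B$. Both proofs are in Appendix A.1.

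#### 3.1.2 Shared covariance

Define
$$A(N,d)=\min_{0\le t\le1/2}\Big(N^{1-2t}(1-t^2)^{-d/2}\Big)^{1/(2-2t)} .$$

**Theorem 3.3 (All sample sizes and dimensions).** *For all $N\ge2$ and $d\ge1$,*
$$c\,\frac{L^2+A(N,d)}N\le V^*(N,\mathcal S_d)\le V(N,\mathcal S_d)\le\frac{L^2+A(N,d)}N .$$

*Proof outline.* Positive definiteness of the Gaussian kernel bounds every load by $A(N,d)$. A hub at the center of a suitable sphere matches this bound up to a constant. See Appendix A.2.

The endpoints $t=0,1/2$ and the inequality $-\log(1-t^2)\ge t^2$ give
$$\sqrt N\,e^{-\log^2N/(2d)}\le A(N,d)\le\min\{\sqrt N,(4/3)^{d/2}\}.$$
The worst-case variance is therefore $N^{-1+o(1)}$ when $d=o(\log N)$, and has order $N^{-1/2}$ when $d\ge\log^2N$. When $d=\alpha\log N$ with $\alpha$ fixed, it has order $N^{-1+\gamma(\alpha)}$, where
$$\gamma(\alpha)=\min_{0\le t\le1/2}\frac{1-2t-\frac\alpha2\log(1-t^2)}{2-2t}\in(0,\tfrac12).$$

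**Theorem 3.4 (Exact constant).** *As $N\to\infty$,*
$$\sup_dV(N,\mathcal S_d)=\frac{1+o(1)}{8\sqrt N}.$$
*The same formula holds for $V(N,\mathcal S_d)$ whenever $d/\log^2N\to\infty$.*

*Proof outline.* We prove that every configuration satisfies $\sum_ja_j^2\le N^{3/2}/8+O(N^{4/3})$. In the extremal configuration, a typical $D_i$ receives weight 1 from the point itself, 1 from other ordinary points, and 2 from hubs. See Appendix A.3.

#### 3.1.3 Input-dependent covariance

**Theorem 3.5 (Curse of dimensionality).** *For all $N\ge2$ and $d\ge2$,*
$$\frac{c\,N^{-1/d}}{\sqrt{\min\{d,\log N\}}}\le V^*(N,\mathcal G_d)\le V(N,\mathcal G_d)\le\min\Big\{C_dN^{-1/d},\ \frac C{\sqrt{\log N}}\Big\}.$$
*Both quantities thus have order $N^{-1/d}$ for fixed $d$, and order $(\log N)^{-1/2}$ for $d\ge\log N$. If $d\ge N$, diagonal covariances suffice to attain the latter order.*

*Proof outline.* For the lower bound, flatten a standard Gaussian onto a random hyperplane, leaving variance $\varepsilon$ across it. Its divergence from the standard Gaussian is about $\frac12\log(1/\varepsilon)$, while its divergence from another such code is typically of order $1/\varepsilon$. The standard Gaussian is therefore a strong hub. The upper bounds use the geometry of positive definite matrices. See Appendix A.4.

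#### 3.1.4 Arbitrary encoders

**Theorem 3.6 (No uniform decay).** *For all $N\ge2$, we have $c\le V^*(N,\mathcal A)\le V(N,\mathcal A)\le C$. For large $N$, the lower bound is attained by an encoder with $I(X;T)\le1/(N-1)$ under every input law.*

The proof is in Appendix A.5.

### 3.2 Consequence for BIB calibration

The BIB confidence limit for compression targets $\mathbb E\widehat J$ and is justified asymptotically, under compactness assumptions. The next limit holds at every sample size.

**Corollary 3.7 (Finite-sample confidence limit).** *For a fixed encoder with codes in $\mathcal S_d$ and any input law, with probability at least $1-\delta$,*
$$\mathbb E\widehat J\le\widehat J+\sqrt{\frac{2\,(L^2+A(N,d))\log(1/\delta)}N}.$$

The proof is in Appendix A.6. Replacing $\delta$ by $\delta/K$ makes the limit simultaneous over $K$ trained models, so it remains valid after model selection.

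## 4 Comparisons

### 4.1 The mutual information of the sample

**Setup.** Let $I_N$ be the mutual information between $T$ and a uniformly chosen sample index. This is the quantity that $\widehat J$ bounds from above (Kolchinsky and Tracey, 2017). Let $W$ indicate that the index equals $j$. The chain rule gives
$$I_N=I(W;T)+(1-1/N)I^{(j)},$$
where $I^{(j)}$ is computed without point $j$.

**Results.** We have $0\le I(W;T)\le H(W)\le(1+\log N)/N$. The bounded-differences argument of Antos and Kontoyiannis (2001) then gives $\operatorname{Var}I_N=O(\log^2N/N)$ for every encoder. The slower rates in Table 1 are therefore caused by the pairwise formula.

### 4.2 The BIB ablation

At $N=400$, a validation size used by BIB, we have $\sqrt N=20$ and $\log^2N\approx36$. At such sizes the dimension term in Theorem 3.3 is dominated by the logarithmic term for every $d$. For shared covariance, this is consistent with the small NIB ellipses reported there. Our theorems show that this insensitivity to dimension cannot be guaranteed for large samples.

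## 5 Limitations

Our lower bounds use encoders that depend on $N$, and we do not claim that training finds them. They do not conflict with bootstrap consistency for a fixed encoder. For input-dependent covariance, the sharp order remains open when $d\to\infty$ with $d=o(\log N)$.

We study fluctuations only. Since $\widehat J\le\log N$, its expectation can lie below the population value of $I(X;T)$, and Corollary 3.7 does not control that bias.

## 6 Conclusion

In high dimension, the horizontal scale of a NIB ellipse can be of order $N^{-1/4}$ with a shared covariance, $(\log N)^{-1/4}$ with an input-dependent covariance, and $1$ with an arbitrary encoder. Each order is sharp. The noise model thus determines how much validation data a uniform guarantee requires.

## REPRODUCIBILITY STATEMENT

No experiments were run. Appendix A contains all proofs.

## A PROOFS

### A.1 Proofs of Lemmas 3.1 and 3.2

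*Proof of Lemma 3.1.* Put $w_{ij}=k_{ij}/D_i$. For $i\ne j$ we have $D_i\ge1+k_{ij}$, so $w_{ij}\le1/2$. Since $-\log(1-w)\le w+w^2$ on $[0,1/2]$,
$$0\le G_j=\log D_j-\sum_{i\ne j}\log(1-w_{ij})\le\log N+a_j+\sum_iw_{ij}^2\le\log N+2a_j.\tag{1}$$
The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever each $F_j$ does not depend on the $j$th independent variable (Boucheron et al., 2013, Theorem 3.1). Take $F_j=F^{(j)}$. Squaring (1) and using $\sum_ja_j=N$ gives $\sum_jG_j^2\le NL^2+4N\max_ja_j$. □

For lower bounds we use the Hájek projection. The centered conditional expectations of $F$ given single draws are orthogonal projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. Also, $F^{(1)}$ is independent of the first draw. Hence
$$\operatorname{Var}F\ge N\operatorname{Var}\big(\mathbb E[G_1\mid\text{first draw}]\big).\tag{2}$$
By (1) and symmetry, $\mathbb EG_1\le L$. Suppose that the first draw is a hub with probability $\theta$, and let $g$ be the mean of $G_1$ given this event. Then (2) implies
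$$\operatorname{Var}F\ge N\theta\,(g-L)_+^2.\tag{3}$$
Writing $D_i^{(1)}=D_i-k_{i1}$, we also have
$$G_1\ge\sum_{i\ge2}\log\big(1+k_{i1}/D_i^{(1)}\big).\tag{4}$$

*Proof of Lemma 3.2.*

**The logarithmic term.** Take identity-covariance Gaussian codes, with $h=\lfloor N/2\rfloor$ means at the origin. Let the other means move infinitely far from the origin and from each other. The bootstrap variance converges to its value for the kernel that indicates equality.

For that kernel, if $n$ other draws equal the first, then
$$G_1=(n+1)\log(n+1)-n\log n\in[\log(n+1),\,1+\log(n+1)].$$
If the first draw is the origin, then $n\sim\mathrm{Bin}(N-1,h/N)$ and $\mathbb E(n+1)^{-1}\le1/h$. By Jensen's inequality, the conditional mean of $G_1$ is at least $\log h$. Otherwise $\mathbb En\le1$, and the conditional mean is at most $2$.

So (2) gives $V^*\ge c\log^2N/N$ for large $N$. For each remaining $N$, the variance is positive because $F$ is not constant.

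**The hub term.** By the first part, we may assume $B\ge48L$. Note that $B\le N$, and put $h=\lceil N/B\rceil$. Then
$$h/N\le2/B,\qquad hq\le2+N\kappa .$$
Form a random dataset from $h$ copies of $p_0$, called hubs, and $N-h$ independent draws from $Q$, called leaves. Resample it.

Fix $i\ge2$ and condition on draw $i$ being a leaf. Any other draw selects the same index with probability $1/N$, a hub with probability $h/N$, and a different leaf otherwise. Averaging over both the dataset and the resample,
$$\mathbb E[D_i^{(1)}\mid\text{draw $i$ is a leaf}]\le2+2hq+N\kappa\le6(1+N\kappa).$$
This quantity does not involve the first draw. Use (4), the bound $\log(1+x)\ge x/2$ on $[0,1]$, and Jensen's inequality. The average of $g$ over datasets satisfies
$$\mathbb Eg\ge\frac{(N-1)(1-h/N)\,q}{12(1+N\kappa)}\ge\frac B{24}.$$
Apply (3) to each dataset. By convexity,
$$\mathbb E\operatorname{Var}^*F\ge h(B/48)^2\ge NB/48^2 .$$
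Some dataset attains at least this value. Dividing by $N^2$ completes the proof. □

### A.2 Proof of Theorem 3.3

*Proof.* Here $k_{ij}=e^{-|m_i-m_j|^2/2}$, where $m_i$ is the mean of $p_i$.

**Upper bound.** We first show that for $0\le t\le1/2$,
$$R_t:=\sum_i\frac{k_{ij}^{2-2t}}{D_i}\le(1-t^2)^{-d/2}.\tag{5}$$
Translate so that $m_j=0$. The form
$$\langle\nu,\rho\rangle=\iint e^{-|x-y|^2/2}\,d\nu(x)\,d\rho(y)$$
is positive semidefinite. Put $u_i=k_{ij}^{1-t}/D_i$, and take $\nu=\sum_iu_i\delta_{m_i}$ and $\rho=\mathcal N(0,\frac t{1-t}I_d)$. Gaussian integration gives
$$\langle\nu,\rho\rangle=(1-t)^{d/2}R_t,\qquad\langle\rho,\rho\rangle=\Big(\frac{1-t}{1+t}\Big)^{d/2}.$$
Symmetry of $k$ and $2u_iu_l\le u_i^2+u_l^2$ give $\langle\nu,\nu\rangle\le\sum_iu_i^2D_i=R_t$. The Cauchy–Schwarz inequality now yields (5).

The weights $1/D_i$ sum to at most $N$. Hölder's inequality with exponent $2-2t$ gives $a_j^{2-2t}\le N^{1-2t}R_t$, and so $a_j\le A(N,d)$.

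Taking $t=0$ in (5) also gives $\sum_iw_{ij}^2\le1$. By (1), $G_j\le1+\log N+a_j$. Therefore
$$\sum_jG_j^2\le NL^2+\sum_ja_j^2\le N\big(L^2+A(N,d)\big).\tag{6}$$
Lemma 3.1 gives the upper bound.

**Lower bound.** If $d\le3$, then $A(N,d)\le(4/3)^{3/2}$ and the logarithmic term of Lemma 3.2 suffices. Otherwise put $b=d-3$ and
$$\varphi(t)=\frac t{1+t}-\frac12\log(1-t^2).$$
Choose the largest $t\in[0,1/2]$ with $b\varphi(t)\le\log N$. Put the hub at the origin. Let $Q$ be uniform on the sphere of radius $r$, where $r^2=bt/(1-t^2)$, so that $q=e^{-r^2/2}$.

The cosine of the angle between two independent draws has density $z_d(1-u^2)^{b/2}$, where
$$z_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac d{2\pi}}.$$
The function $u\mapsto-r^2(1-u)+\frac b2\log(1-u^2)$ has its maximum $-b\varphi(t)$ at $u=t$, and its second derivative is at most $-b$. Hence
$$\iint k\,dQ\,dQ\le\sqrt{d/b}\;e^{-b\varphi(t)}\le2e^{-b\varphi(t)}=:\kappa .$$
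Since $Ne^{-b\varphi(t)}\ge1$, we get $B\ge\frac13qe^{b\varphi(t)}$. Direct substitution gives
$$\log\big(qe^{b\varphi(t)}\big)=\frac{(1-2t)\,b\varphi(t)-\frac b2\log(1-t^2)}{2-2t}.$$
Either $t=1/2$ or $b\varphi(t)=\log N$. In both cases the right side is at least $\log A(N,b)$. Finally, $A(N,d)\le(4/3)^{3/2}A(N,b)$. Thus $B\ge cA(N,d)$, and Lemma 3.2 applies. □

### A.3 Proof of Theorem 3.4

*Proof.*

**Upper bound.** By (6), it suffices to prove that, uniformly over dimensions and configurations,
$$\sum_ja_j^2\le N^{3/2}/8+O(N^{4/3}).\tag{7}$$
Let $H=\{j:a_j>N^{1/3}\}$. Then $|H|\le N^{2/3}$ and $\sum_{j\notin H}a_j^2\le N^{4/3}$.

For $j\in H$, put $b_j=\sum_{i\notin H}w_{ij}$. Each row of $(w_{ij})$ sums to one, and $a_j\le\sqrt N$. Hence
$$\sum_{j\in H}(a_j^2-b_j^2)\le2\sqrt N\sum_{j\in H}(a_j-b_j)\le2\sqrt N\,|H|\le2N^{7/6}.$$
It remains to bound $\sum_{j\in H}b_j^2$. In the rest of this step, $i$ and $l$ range over the complement of $H$. Write
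$$D_i=1+\ell_i+h_i,\qquad\ell_i=\sum_{l\ne i}k_{il},\qquad h_i=\sum_{j\in H}k_{ij}.$$
Put $\eta=N^{-1/3}$, $v_i=(\ell_i+\eta)^{-1/2}$ and $U_j=\sum_iv_ik_{ij}$.

Fix $j\in H$ and translate so that $m_j=0$. Then
$$k_{il}=k_{ij}k_{lj}e^{m_i\cdot m_l}\ge k_{ij}k_{lj}(1+m_i\cdot m_l).$$
Consequently,
$$
\begin{aligned}
N\ge\sum_iv_i^2\ell_i&\ge\sum_{i\ne l}v_iv_lk_{il}\\
&\ge U_j^2+\Big|\sum_iv_ik_{ij}m_i\Big|^2-\sum_iv_i^2k_{ij}^2(1+|m_i|^2)\\
&\ge U_j^2-2\eta^{-1/2}U_j .
\end{aligned}
$$
The last step uses $v_i\le\eta^{-1/2}$ and $(1+x)e^{-x/2}\le2$. It follows that $U_j\le\sqrt N+2\eta^{-1/2}$.

By Cauchy–Schwarz, $b_j^2\le U_j\sum_ik_{ij}/(v_iD_i^2)$. Two applications of the arithmetic–geometric mean inequality give
$$D_i^2\ge4h_i(1+\ell_i)\ge8h_i\sqrt{(1-\eta)(\ell_i+\eta)}.$$
Therefore
$$\sum_{j\in H}b_j^2\le\big(\sqrt N+2\eta^{-1/2}\big)\sum_i\frac{h_i\sqrt{\ell_i+\eta}}{D_i^2}\le\frac{N(\sqrt N+2\eta^{-1/2})}{8\sqrt{1-\eta}},$$
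which proves (7).

**Lower bound.** Let the mean be the origin with probability $\theta=2/\sqrt N$. Otherwise let it be uniform on the sphere of radius $\sqrt{\log N}$, and call it a leaf. The kernel between a leaf and the origin is $q=N^{-1/2}$.

A coordinate $Z$ of a uniform unit vector satisfies $\mathbb Ee^{sZ}\le e^{s^2/(2d)}$. If $d/\log^2N\to\infty$, the mean kernel between two leaves is therefore at most
$$\kappa=N^{-1}e^{\log^2N/(2d)}=(1+o(1))/N .$$
For a leaf $i\ge2$, the conditional mean of $D_i^{(1)}$ is at most $1+N\theta q+N\kappa=4+o(1)$. By (4) and convexity of $x\mapsto\log(1+q/x)$,
$$g\ge(N-1)(1-\theta)\log\Big(1+\frac q{4+o(1)}\Big)=\Big(\frac14-o(1)\Big)\sqrt N .$$
Now (3) gives $\operatorname{Var}F\ge(1/8-o(1))N^{3/2}$. □

### A.4 Proof of Theorem 3.5

*Proof.*

**Lower bound.** Let $p_0=\mathcal N(0,I_d)$ and $0<\varepsilon\le1/2$. Let $Q$ be the law of
$$p=\mathcal N\big(sv,\ I_d-(1-\varepsilon)vv^\top\big),$$
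where $v$ is uniform on the unit sphere and $s$ is independent and uniform on $[-1,1]$. Then
$$k(p,p_0)=\sqrt\varepsilon\,e^{(1-s^2-\varepsilon)/2}\in[q,2q],\qquad q=\sqrt\varepsilon\,e^{-\varepsilon/2}.$$
For two such codes, put $Y=1-(v\cdot v')^2$. Their covariances have equal determinants, and the inverse covariance of $p'$ dominates $v'v'^\top/\varepsilon$. The Gaussian divergence formula gives
$$D_{\rm KL}(p\|p')\ge\frac{(1-\varepsilon)^2}{2\varepsilon}Y+\frac{(s\,v\cdot v'-s')^2}{2\varepsilon}.\tag{8}$$
Averaging over $s'$, the second term contributes a factor at most $\sqrt{\pi\varepsilon/2}$ to the mean kernel.

The density of $Y$ is proportional to $y^{(d-3)/2}(1-y)^{-1/2}$. The second factor is increasing, so $\Pr(Y\le y)\le y^{(d-1)/2}$. Integration by parts gives
$$\mathbb Ee^{-Y/(8\varepsilon)}\le\Gamma\big(\tfrac{d+1}2\big)(8\varepsilon)^{(d-1)/2}.$$
Since $\Gamma(\frac{d+1}2)\le d^{d/2}$, we obtain $\iint k\,dQ\,dQ\le(8d\varepsilon)^{d/2}$.

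Choose $\varepsilon=N^{-2/d}/(8d)$ and $\kappa=1/N$. Lemma 3.2 gives $V^*\ge cN^{-1/d}/\sqrt d$. If $d\ge\log N$, perform the construction in $\max\{2,\lceil\log N\rceil\}$ coordinates and fill the others with standard Gaussian noise. This gives $V^*\ge c/\sqrt{\log N}$.

For diagonal covariances and $d\ge N$, take $s=0$ and $\varepsilon=1/(8\log N)$, with $v$ uniform among $N$ coordinate vectors. By (8), we may take $\kappa=2/N$. All codes used in the proof of Lemma 3.2 are then diagonal, and the same bound follows.

**Reduction to matrices.** By Lemma 3.1, it remains to prove
$$a_j\le C_dN^{1-1/d}\qquad\text{and}\qquad a_j\le CN/\sqrt{\log N}.$$
Put $n=d+1$. Following Calvo and Oller (1990), represent $\mathcal N(m,\Sigma)$ by the positive definite $n\times n$ matrix
$$S=\begin{pmatrix}\Sigma+mm^\top&m\\m^\top&1\end{pmatrix}.$$
Block inversion shows that
$$2D_{\rm KL}(p_i\|p_l)=\operatorname{tr}(S_l^{-1}S_i)-n-\log\det(S_l^{-1}S_i)=\sum_\lambda f(\lambda).\tag{9}$$
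Here $f(\lambda)=\lambda-1-\log\lambda$, and the sum is over the eigenvalues of $S_l^{-1}S_i$. The expression is unchanged by a common congruence $S\mapsto WSW^\top$, so we may assume $S_j=I_n$.

**Fixed dimension.** For a set $E$ of matrices, define $\mu(E)=\sum_{i:S_i\in E}1/D_i$. The total mass of $\mu$ is at most $N$. Let $E_u=\{S_i:k_{ij}>u\}$. We claim that
$$\mu(E_u)\le C_du^{-d}.\tag{10}$$

We use two standard facts (Muirhead, 1982, Chapters 2 and 3). The measure $d\omega(R)=(\det R)^{-(n+1)/2}dR$ on positive definite matrices is invariant under congruence. In ordered eigenvalues $\lambda_1<\dots<\lambda_n$, its density is a constant times
$$\prod_{r<s}(\lambda_s-\lambda_r)\prod_r\lambda_r^{-(n+1)/2}\ \le\ \prod_r\lambda_r^{\,r-2-d/2}.\tag{11}$$

Let $\mathcal B(R)=\{S:R/2\preceq S\preceq2R\}$. Then $S\in\mathcal B(R)$ exactly when $R\in\mathcal B(S)$. All these sets have the same volume $\omega_0\in(0,\infty)$.

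Two members of $\mathcal B(R)$ have relative eigenvalues in $[1/4,4]$, so by (9) their kernel is at least $e^{-n}$. If $\mathcal B(R)$ contains $z$ sample points, each of them has $D_i\ge ze^{-n}$. Thus $\mu(\mathcal B(R))\le e^n$. By Fubini's theorem,
$$\omega_0\,\mu(E_u)=\int\mu(E_u\cap\mathcal B(R))\,d\omega(R)\le e^n\,\omega\Big(\bigcup_{S\in E_u}\mathcal B(S)\Big).$$

By (9), each $S\in E_u$ satisfies $\det S\,e^{-\operatorname{tr}S}>e^{-n}u^2$. Each $R$ in the union therefore satisfies $\det R\,e^{-\operatorname{tr}R/2}>(2e)^{-n}u^2$. Its eigenvalues obey
$$\lambda_1>(2e)^{-n}u^2\prod_{r\ge2}\lambda_r^{-1}e^{\lambda_r/2}.$$
Integrate the right side of (11) over this region, starting with $\lambda_1$ and dropping the ordering. The result is at most
$$C_du^{-d}\prod_{r=2}^n\int_0^\infty\lambda^{r-2}e^{-d\lambda/4}\,d\lambda .$$
All these integrals are finite, which proves (10). Since $d\ge2$,
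$$a_j=\int_0^1\mu(E_u)\,du\le\int_0^1\min\{N,C_du^{-d}\}\,du\le C_dN^{1-1/d}.$$

**Arbitrary dimension.** Put $M_i=\|S_i-I_n\|_F$ and $\varepsilon_i=\min\{1,\lambda_{\min}(S_i)\}$. Every eigenvalue $\lambda$ of $S_i$ satisfies
$$f(\lambda)=\int_1^\lambda\frac{x-1}x\,dx\ge\frac{(\lambda-1)^2}{2(1+M_i)}.$$
If $\varepsilon_i<1$, the smallest eigenvalue contributes at least $-\log\varepsilon_i-1$ to (9). The others contribute at least $(M_i^2-1)/(2+2M_i)=(M_i-1)/2$. If $\varepsilon_i=1$, the whole sum is at least $(M_i-1)/2$. In both cases,
$$k_{ij}\le e\,\sqrt{\varepsilon_i}\,e^{-M_i/4}.\tag{12}$$
Also $\|S_i^{-1}-I_n\|_F\le M_i/\varepsilon_i$. Adding the two directions of (9) gives
$$2D_{\rm KL}(p_i\|p_l)\le\operatorname{tr}\big[(S_l^{-1}-S_i^{-1})(S_i-S_l)\big]\le\Big(\frac{M_i}{\varepsilon_i}+\frac{M_l}{\varepsilon_l}\Big)(M_i+M_l).\tag{13}$$

Let $r_i=\lfloor M_i\rfloor+1$, and call $i$ *thin* if $\varepsilon_i<4r_i^2/\log N$. By (12), a thin point has $k_{ij}\le C/\sqrt{\log N}$. Thin points therefore contribute at most $CN/\sqrt{\log N}$ to $a_j$.

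Group the remaining points by the value of $r_i$. Since $\varepsilon_i\le1$, there are at most $\sqrt{\log N}$ groups. Within a group, (13) gives $k_{il}\ge N^{-1/2}$, so the sum of $1/D_i$ over the group is at most $\sqrt N$. Altogether,
$$a_j\le\frac{CN}{\sqrt{\log N}}+\sqrt{N\log N}\le\frac{C'N}{\sqrt{\log N}}.\qquad\square$$

### A.5 Proof of Theorem 3.6

*Proof.* The upper bound follows from Lemma 3.1 and $a_j\le N$.

For the lower bound, let $p_0$ be uniform on $\{1,\dots,N\}$. Let a draw from $Q$ be uniform on this set with one uniformly chosen element removed. Then $q=1-1/N$. Distinct codes from $Q$ have infinite divergence, so $\kappa=1/N$ and $B=(N-1)/2$. Lemma 3.2 gives $V^*\ge c$.

For large $N$ we have $B\ge48L$, so the dataset attaining this bound consists of these codes and $p_0$. Under any input law,
$$I(X;T)\le\sup_xD_{\rm KL}\big(p(\cdot\mid x)\,\|\,p_0\big)\le\log\frac N{N-1}\le\frac1{N-1}.\qquad\square$$

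### A.6 Proof of Corollary 3.7

*Proof.* We use Theorem 6.7 of Boucheron et al. (2013). Let $Z$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. If $\sum_j(Z-Z_j)^2\le v$ almost surely, then $\Pr(Z-\mathbb EZ>x)\le e^{-x^2/(2v)}$ for all $x>0$.

Take $Z=F$. By (1), $F^{(j)}\le Z_j\le F$, so (6) allows $v=N(L^2+A(N,d))$. Since $\mathbb E\widehat J-\widehat J=(F-\mathbb EF)/N$, the claim follows. □
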